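# A Short Convergence Proof of ADMM for the Accuracy-Privacy Trade-off of Inference as Service

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin and Lai compute privacy-preserving mappings for inference as service with a multi-block ADMM inner loop. Their main theorem states that, for a large enough penalty $\rho$, this loop generates a bounded sequence with a stationary limit point. We give a short, self-contained proof, in which one scalar inequality shows that the curvature of the privacy term pays for the dual update. When the function $f$ defining the privacy measure is convex with an $l_f$-Lipschitz derivative, as Jin and Lai assume, the proof needs only $\rho\ge4\beta l_f/\epsilon$. Here $\beta$ is the trade-off weight and $\epsilon$ is the lower bound on the transition probabilities. This condition is weaker than theirs, and under it every limit point globally maximizes the inner problem. Under their original condition on $\rho$, we also obtain boundedness and stationarity without convexity.**

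## I. Introduction

A user who outsources an inference task can protect her data by randomizing it before it reaches the server. Jin and Lai [1] design the randomization by maximizing mutual information minus a weighted leakage term, which is specified by a function $f$. Their algorithm alternates between a closed-form posterior update and an inner loop based on the Alternating Direction Method of Multipliers (ADMM). The inner loop has many blocks and a non-separable objective, so its convergence requires proof. Multi-block ADMM can fail even on separable convex problems [2], and even if the last constraint matrix is the identity [3].

The goal of this paper is a simpler proof of the convergence theorem for this loop [1, Theorem 1]. The original proof, which is the only one we know, compares all quantities with Euclidean step lengths. It bounds the dual step by the primal steps through a long estimate on differences of quotients. It then bounds each primal gain using Lipschitz constants of the partial gradients, balances the resulting coefficients, and separately bounds the augmented Lagrangian from above.

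We compare gain and loss directly. The multiplier is $\beta$ times an average of the slopes $f'(p(u)/p(u|y))$, so the dual update costs at most a multiple of the squared changes of these slopes. For convex $f$, a primal update that changes a slope gains a multiple of the same squared change. The two cancel term by term. No Lipschitz constant for the quotients or the row gradients is needed, and the number of blocks plays no role. The sufficient penalty drops from more than $\beta l_f/(\epsilon^3\min_y p(y)^2)$ to $4\beta l_f/\epsilon$.

Several ingredients come from earlier work. Like [1], we use the augmented Lagrangian as a potential and read the multiplier off the last block. This approach appears in Hong et al. [4], Lin et al. [5] and Wang et al. [6], who bound dual steps by primal steps. Huang and El Gamal [7] split off the marginal distribution in the information bottleneck problem, but their method has two blocks and an added proximal term. The identity behind our Lemma 1 is the affine case of the scaled Bregman theorem of Nock et al. [8]. Our scalar inequality is the classical co-coercivity bound [9, Theorem 2.1.5], and Themelis and Patrinos [10] use bounds of this type for Douglas–Rachford splitting and two-block ADMM. Our contribution is to combine these two facts along the non-separable Gauss–Seidel sweep. Both are proved below, and no result of [1] is used.

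Section II states the problem. Section III recalls the algorithm and gives the convergence results. Section IV treats specific privacy measures, and Section V concludes. The proof of the main theorem consists of Appendices A–D.

## II. Problem Formulation

Let $S$ be the parameter of interest, $Y\in\{y_1,\dots,y_k\}$ the data, and $U\in\mathcal U$ the released variable, with $\mathcal U$ finite. Fix $\beta>0$ and $0<\epsilon\le1/|\mathcal U|$. The design problem of [1] is

$$\max_{P_{U|Y}:\ p(u|y)\ge\epsilon}\ I(S;U)-\beta\,\mathbb E_{Y,U}\left[f\left(\frac{p(u)}{p(u|y)}\right)\right].\tag{1}$$

Write $p_i=p(y_i)>0$, $x_i=P_{U|y_i}$, $v=P_U$ and $z=(x_1,\dots,x_k,v)$. Each row $x_i$ lies in the compact convex set

$$\mathcal X=\Big\{\xi\in\mathbb R^{\mathcal U}:\ \xi(u)\ge\epsilon\ \ \forall u,\ \ \sum_u\xi(u)=1\Big\}.$$

Products, quotients, inequalities and scalar functions of vectors are taken entrywise, and we omit the argument $u$ inside $\sum_{i,u}$. The norm is Euclidean. We call $r_i=v/x_i$ the *ratios* of $z$.

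The inner loop holds the posterior $P_{S|U}$ fixed, so the numbers $c_i(u)=D_{KL}[P_{S|y_i}\,\|\,P_{S|u}]$ are finite constants. With

$$\mathcal F(z)=I(S;Y)-\sum_{i,u}p_ix_i\big[c_i+\beta f(r_i)\big],\qquad \delta(z)=v-\sum_ip_ix_i,\tag{2}$$

the inner problem [1, (11)] is

$$\max_z\ \mathcal F(z)\quad\text{s.t.}\quad x_i\in\mathcal X\ \ \forall i,\quad\delta(z)=0.\tag{3}$$

These constraints force $v$ to be a positive probability vector. A pair $(\hat z,\hat\Lambda)$ is a *stationary point* of (3) if $\hat z$ is feasible and

$$\nabla_v\mathcal F(\hat z)+\hat\Lambda=0,\qquad\langle\nabla_{x_i}\mathcal F(\hat z)-p_i\hat\Lambda,\ \xi-\hat x_i\rangle\le0\quad\forall\xi\in\mathcal X,\ \forall i.\tag{4}$$

We use two assumptions on $f:(0,\infty)\to\mathbb R$:

(a) $f$ is convex;

(b) $f$ is differentiable and $f'$ is $l_f$-Lipschitz, with $l_f>0$.

Both are standing assumptions of [1], which also requires strict convexity and a second derivative. Throughout, $l_u=\beta l_f/\epsilon$.

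## III. Algorithm and Convergence Proof

### A. Algorithm

For $\rho>0$, the augmented Lagrangian is

$$\mathcal L(z;\Lambda)=\mathcal F(z)+\langle\Lambda,\delta(z)\rangle-\frac\rho2\|\delta(z)\|^2.\tag{5}$$

Starting from any positive rows $x_i^0$ and any $v^0,\Lambda^0$, the procedure repeats

$$x_i^{t+1}\in\arg\max_{\xi\in\mathcal X}\mathcal L(x_1^{t+1},\dots,x_{i-1}^{t+1},\xi,x_{i+1}^t,\dots,x_k^t,v^t;\Lambda^t),\quad i=1,\dots,k,\tag{6}$$

$$v^{t+1}=\arg\max_v\mathcal L(x_1^{t+1},\dots,x_k^{t+1},v;\Lambda^t),\tag{7}$$

$$\Lambda^{t+1}=\Lambda^t-\rho\,\delta(z^{t+1}).\tag{8}$$

As in [1], update (7) is unconstrained, so $v^t$ need not be a probability vector. To define it for every start, we extend $f$ to $(-\infty,0]$ by its tangent line at $0$. This line exists by (b), and the extension preserves each of (a) and (b).

The gradient $\nabla_v\mathcal F=-\beta\sum_ip_if'(v/x_i)$ is $l_u$-Lipschitz in $v$. Hence, for $\rho>l_u$, the objective in (7) is strongly concave and has a unique maximizer. A maximizer over positive vectors, whenever one exists, is this same point. The extension therefore changes no run that was already defined.

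The penalty condition of [1, Theorem 1], written for $k$ rows, is

$$\frac\rho2p_i^2-\frac{l_y}2-\frac{l_\Lambda}\rho\ge0\quad\forall i,\qquad\frac{\rho-l_u}2-\frac{l_\Lambda}\rho\ge0,\tag{9}$$

where $l_y=l_u/\epsilon^2$ and $l_\Lambda=16l_u^2/\epsilon^2$. The last inequality gives $\rho^2\ge2l_\Lambda$. Thus (9) implies $\rho>4l_u/\epsilon\ge4l_u$.

### B. Convergence Analysis

Let $D(a,b)=f(a)-f(b)-f'(b)(a-b)$. The first lemma measures the gain of a primal update.

**Lemma 1:** Assume (b). Let $z,\tilde z\in\mathcal X^k\times\mathbb R^{\mathcal U}$ have ratios $r_i,\tilde r_i$. If $\langle\nabla_z\mathcal L(\tilde z;\Lambda),z-\tilde z\rangle\le0$, then

$$\mathcal L(\tilde z;\Lambda)-\mathcal L(z;\Lambda)\ge\beta\sum_{i,u}p_ix_iD(r_i,\tilde r_i)+\frac\rho2\|\delta(z)-\delta(\tilde z)\|^2.\tag{10}$$

*Proof:* See Appendix A. ∎

The second lemma identifies the multiplier and bounds the iterates.

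**Lemma 2:** Assume (b) and $\rho\ge4l_u$. Then

$$\Lambda^t=\beta\sum_ip_if'(r_i^t),\qquad t\ge1,\tag{11}$$

and the sequence $(z^t,\Lambda^t)$ is bounded.

*Proof:* See Appendix B. ∎

The main step is to show that the first term in (10) covers the whole cost of the dual update, leaving the second term intact. Write $\mathcal L^t=\mathcal L(z^t;\Lambda^t)$.

**Proposition 1:** Assume (a), (b) and $\rho\ge4l_u$. For $t\ge1$,

$$\mathcal L^{t+1}-\mathcal L^t\ge\frac\rho2E_t,\qquad E_t:=\sum_ip_i^2\|x_i^{t+1}-x_i^t\|^2+\|v^{t+1}-v^t\|^2.\tag{12}$$

*Proof:* See Appendix C. ∎

These results yield the main theorem.

**Theorem 1:** Assume (a) and (b), and let $\rho\ge4\beta l_f/\epsilon$, which holds in particular under (9). For any $k$ and any starting point, the sequence generated by (6)–(8) is bounded and hence has a limit point. Every limit point $(\hat z,\hat\Lambda)$ is a stationary point of (3), and $\hat z$ is a global maximizer of (3).

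*Proof:* See Appendix D. ∎

### C. Convergence for $f$ with Fewer Assumptions

The statement of [1, Theorem 1] does not repeat the standing convexity assumption. The next result covers that statement even when it is read without convexity.

**Proposition 2:** Assume only (b) and (9). From any starting point, the sequence generated by (6)–(8) is bounded, and every limit point is a stationary point of (3).

*Proof:* See Appendix E. ∎

For some examples in [1], the Lipschitz condition is checked only on $[\epsilon,1/\epsilon]$. Since (7) is unconstrained, one must then show that the ratios enter this interval and stay there. If $f'(0^+)$ is finite, we extend $f$ as before. If $f'(0^+)=-\infty$, we take $v^0>0$ and maximize over $v>0$ in (7).

**Proposition 3:** Let $|\mathcal U|\ge2$. Let $f$ be convex and continuously differentiable on $(0,\infty)$, with $f'$ being $l_f$-Lipschitz on $[\epsilon,1/\epsilon]$ for some $l_f>0$. If $\rho\ge\beta l_f/\epsilon^3$, which holds in particular under (9), then the conclusions of Theorem 1 hold.

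*Proof:* See Appendix F. ∎

## IV. Examples

We apply the results to the four privacy measures considered in [1].

For the Le Cam divergence, $f(a)=(1-a)^2/(2a+2)$ and $0<f''(a)=4/(1+a)^3\le4$. Theorem 1 applies for $\rho\ge16\beta/\epsilon$. With the same $l_f=4$, condition (9) requires $\rho>4\beta k^2/\epsilon^3$.

For mutual information, the Jensen–Shannon divergence and the squared Hellinger distance, $f''(a)$ equals $1/a^2$, $1/(a(a+1))$ and $1/(2a^{3/2})$, respectively. These are unbounded near $0$, so (b) fails on $(0,\infty)$. They are positive and decreasing, so for $|\mathcal U|\ge2$ Proposition 3 applies with $l_f=f''(\epsilon)$.

## V. Conclusion

We have proved the convergence theorem of [1] by charging the dual update to the curvature of the privacy term. For convex $f$ with a Lipschitz derivative, the argument also gives a smaller sufficient penalty and global optimality of limit points for the inner problem (3). We do not claim global optimality for the outer problem (1). Convergence of the whole sequence and the smallest admissible penalty are left for future work.

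## Appendix A: Proof of Lemma 1

Consider the function $\varphi(q,w)=qf(w/q)$ of two scalars, with $q>0$. At a point whose ratio $w/q$ equals $b$, its tangent plane is

$$(q,w)\mapsto qf(b)+f'(b)(w-bq).$$

Subtracting this from $\varphi(q,w)$ leaves $qD(w/q,b)$.

The function $-\mathcal L(\cdot\,;\Lambda)$ is the sum of $\beta\sum_{i,u}p_i\varphi(x_i,v)$, the quadratic $\frac\rho2\|\delta\|^2$, and an affine function. Subtracting from each its tangent plane at $\tilde z$ shows that

$$\mathcal L(\tilde z;\Lambda)-\mathcal L(z;\Lambda)+\langle\nabla_z\mathcal L(\tilde z;\Lambda),z-\tilde z\rangle$$

equals the right side of (10). The inner product is nonpositive, so (10) follows.

## Appendix B: Proof of Lemma 2

The optimality condition of (7) is $\beta\sum_ip_if'(r_i^{t+1})=\Lambda^t-\rho\delta(z^{t+1})$. By (8), this is (11).

Let $t\ge1$ and $m^t=\sum_ip_ix_i^t$. Since $|r_i^t|\le|v^t|/\epsilon$, equations (8) and (11) and assumption (b) give, entrywise,

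$$|v^{t+1}|\le m^{t+1}+\frac{|\Lambda^{t+1}-\Lambda^t|}\rho\le m^{t+1}+\frac{l_u}\rho\big(|v^t|+|v^{t+1}|\big).\tag{13}$$

As $m^{t+1}\le1$ and $l_u/\rho\le1/4$, we get $|v^{t+1}|\le(4+|v^t|)/3\le\max\{2,|v^t|\}$. So $v^t$ is bounded. The rows lie in $\mathcal X$, and $\Lambda^t$ is bounded by (11).

## Appendix C: Proof of Proposition 1

Let $s_i=v^t/x_i^{t+1}$. During one iteration, the $i$-th ratio moves only twice. It goes from $r_i^t$ to $s_i$ when row $i$ is updated, and from $s_i$ to $r_i^{t+1}$ when $v$ is updated.

Each primal update maximizes $\mathcal L(\cdot\,;\Lambda^t)$ over a convex set containing the current point, so Lemma 1 applies to it. The dual update changes $\mathcal L$ by $-\|\Lambda^{t+1}-\Lambda^t\|^2/\rho$. Adding these contributions gives

$$\mathcal L^{t+1}-\mathcal L^t\ge\frac\rho2E_t+\beta\sum_{i,u}p_i\big[x_i^tD(r_i^t,s_i)+x_i^{t+1}D(s_i,r_i^{t+1})\big]-\frac1\rho\|\Lambda^{t+1}-\Lambda^t\|^2.$$

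By (11), Jensen's inequality and $(A+B)^2\le2A^2+2B^2$,

$$\|\Lambda^{t+1}-\Lambda^t\|^2\le2\beta^2\sum_{i,u}p_i\Big[\big(f'(r_i^t)-f'(s_i)\big)^2+\big(f'(s_i)-f'(r_i^{t+1})\big)^2\Big].$$

With $R(q;a,b)=qD(a,b)-\frac{2\beta}\rho\big(f'(a)-f'(b)\big)^2$, we therefore have

$$\mathcal L^{t+1}-\mathcal L^t\ge\frac\rho2E_t+\beta\sum_{i,u}p_i\big[R(x_i^t;r_i^t,s_i)+R(x_i^{t+1};s_i,r_i^{t+1})\big].\tag{14}$$

We now use convexity for the first time. The function $h=D(\cdot,b)$ is nonnegative and has an $l_f$-Lipschitz derivative. Hence $0\le h(a-h'(a)/l_f)\le h(a)-h'(a)^2/(2l_f)$, that is,

$$D(a,b)\ge\frac{\big(f'(a)-f'(b)\big)^2}{2l_f}.\tag{15}$$

The condition $\rho\ge4l_u$ says that $2\beta/\rho\le\epsilon/(2l_f)$. Thus $R(q;a,b)\ge0$ for all $q\ge\epsilon$, and (14) gives (12).

## Appendix D: Proof of Theorem 1

By Lemma 2, the iterates are bounded, and hence so is $\mathcal L^t$. Summing (12) gives $\sum_tE_t<\infty$, so $z^{t+1}-z^t\to0$.

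Let $(z^t,\Lambda^t)\to(\hat z,\hat\Lambda)$ along a subsequence. Along it, $z^{t+1}$ and the intermediate points of the sweep (6) also tend to $\hat z$. By (11), $\Lambda^{t+1}$ and $\Lambda^t$ have the same limit, so (8) gives $\delta(\hat z)=0$. As $\mathcal X$ is closed, $\hat z$ is feasible. Since $\nabla_z\mathcal L$ is continuous, the optimality conditions of (6) and (7) pass to the limit:

$$\nabla_v\mathcal L(\hat z;\hat\Lambda)=0,\qquad\langle\nabla_{x_i}\mathcal L(\hat z;\hat\Lambda),\xi-\hat x_i\rangle\le0\quad\forall\xi\in\mathcal X,\ \forall i.$$

Because $\delta(\hat z)=0$, these are the conditions (4).

Finally, apply Lemma 1 with $\tilde z=\hat z$, $\Lambda=\hat\Lambda$ and any feasible $z$. Since $D\ge0$ and $\mathcal L=\mathcal F$ at feasible points, we obtain $\mathcal F(\hat z)\ge\mathcal F(z)$.

## Appendix E: Proof of Proposition 2

Condition (9) gives $l_u/\rho<\epsilon/4$. So Lemma 2 and (14) hold, as neither uses convexity.

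Suppose $|\mathcal U|\ge2$, so that $m^t\le1-\epsilon$. By (13), the finite number $V=\limsup_t|v^t(u)|$ satisfies $V\le1-\epsilon+\epsilon V/2$, and hence $V<1$. For all large $t$, we then have $|v^t|\le1$ and

$$x_i^t|r_i^t-s_i|\le|x_i^{t+1}-x_i^t|/\epsilon,\qquad x_i^{t+1}|s_i-r_i^{t+1}|=|v^{t+1}-v^t|.$$

These relations also hold if $|\mathcal U|=1$, because the rows are then constant.

By (b), $D(a,b)\ge-l_f(a-b)^2/2$ and $|f'(a)-f'(b)|\le l_f|a-b|$. So for $q\ge\epsilon$,

$$\beta R(q;a,b)\ge-\Big(\frac{l_u}2+\frac{2l_u^2}\rho\Big)q^2(a-b)^2.$$

Substituting in (14), and using $p_i\le1$ and $\epsilon\le1$, gives for large $t$

$$\mathcal L^{t+1}-\mathcal L^t\ge\sum_i\Big(\frac\rho2p_i^2-\frac{l_y}2-\frac{l_\Lambda}{8\rho}\Big)\|x_i^{t+1}-x_i^t\|^2+\Big(\frac{\rho-l_u}2-\frac{l_\Lambda}{8\rho}\Big)\|v^{t+1}-v^t\|^2.$$

Every coefficient is at least $7l_\Lambda/(8\rho)>0$, even when equality holds in (9). Since $\mathcal L^t$ is bounded, $z^{t+1}-z^t\to0$. The second paragraph of Appendix D now gives stationarity.

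## Appendix F: Proof of Proposition 3

On its domain, $\partial\mathcal L/\partial v(u)$ is continuous in $v(u)$ and decreases strictly from $+\infty$ to $-\infty$. So (7) is well defined and (11) holds.

Fix a coordinate $u$ and let $t\ge1$. The numbers $x_i^t$ and $m^t$ lie in $[\epsilon,1-\epsilon]$, so

$$\gamma^t:=\beta\sum_ip_if'(m^t/x_i^t)\ \in\ J:=[\beta f'(\epsilon),\beta f'(1/\epsilon)].$$

The length of $J$ satisfies $|J|\le\beta l_f(1/\epsilon-\epsilon)<l_u$.

Since $f'$ is nondecreasing, (11) gives $(\Lambda^{t+1}-\gamma^{t+1})(v^{t+1}-m^{t+1})\ge0$. Also $v^{t+1}-m^{t+1}=(\Lambda^t-\Lambda^{t+1})/\rho$. Hence $\Lambda^{t+1}$ lies between $\Lambda^t$ and $\gamma^{t+1}$. It follows that $d_t=\operatorname{dist}(\Lambda^t,J)$ is nonincreasing and

$$|\Lambda^{t+1}-\Lambda^t|\le|J|+d_t-d_{t+1}.$$

As $d_t-d_{t+1}\to0$, we have $|v^t-m^t|\le l_u/\rho\le\epsilon^2$ for all large $t$. For such $t$, $v^t\in[\epsilon(1-\epsilon),1]$. The iterates therefore stay in a compact subset of the domain of $\mathcal L$, and $r_i^t,s_i,r_i^{t+1}\in[\epsilon,1/\epsilon]$.

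The proof of Lemma 1 uses only differentiability. The proof of (15) uses the Lipschitz bound only between $a$ and $b$, because $a-h'(a)/l_f$ lies between them. Finally, $\epsilon\le1/2$ gives $\rho\ge l_u/\epsilon^2\ge4l_u$. So Appendices C and D apply to the tail of the sequence.
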